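# A Necessary and Sufficient McCormick-Type Qualification for Higher-Order Optimality Conditions along Regular Arcs

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Fazzio, Sánchez and Schuverdt reformulated McCormick's arc conditions and proved that, under the reformulation, every Lagrange multiplier at a local minimizer satisfies the strong second-order necessary condition. We extend this theorem to every order, under the weakest possible hypothesis. For $k\ge3$ and $C^k$ data, we give a condition on the constraints that is necessary and sufficient for the following property: whatever the objective, a local minimizer is a KKT point and each of its multipliers satisfies the Lagrangian conditions of orders $2,\dots,k$ along regular arcs. For $C^3$ data, the reformulated McCormick condition is strictly stronger than our qualification of order three, so it yields the third-order condition. It does not yield the fourth-order one, even for $C^\infty$ data. For analytic constraints, it is equivalent to the qualifications of all orders taken together. For polynomial constraints of degree at most $D\ge2$ in $n\ge2$ variables, it is equivalent to the qualification of order $D^n$, and this order cannot be lowered.

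**Keywords:** Nonlinear programming, higher-order optimality conditions, constraint qualification.

## 1 INTRODUCTION

We study necessary optimality conditions for the problem

$$
\begin{array}{rl}\text{Minimize}& f(x)\\ \text{s. t.}& h_i(x)=0,\quad i=1,\dots,m,\\ & g_j(x)\le0,\quad j=1,\dots,p,\end{array}\tag{1.1}
$$

where $x\in\mathbb R^n$ and all functions are of class $C^k$, for an integer $k\ge2$. Let $\Omega$ be the feasible set and fix $x^*\in\Omega$. Put $c_i=h_i$ and $c_{m+j}=g_j$, and define

$$E=\{1,\dots,m\},\qquad A=\{m+j: g_j(x^*)=0\},\qquad I=E\cup A,\qquad a_i=\nabla c_i(x^*).$$

The linearized cone at $x^*$, and the set of constraints tangent to one of its directions $d$, are

$$L(x^*)=\{d: a_i^Td=0,\ i\in E;\ \ a_j^Td\le0,\ j\in A\},\qquad I(d)=\{i\in I: a_i^Td=0\}.$$

The Lagrangian is $l(x,\lambda,\mu)=f(x)+\lambda^Th(x)+\mu^Tg(x)$. The set $\Delta(x^*)$ of Lagrange multipliers consists of the pairs $(\lambda,\mu)$ with

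$$\nabla_xl(x^*,\lambda,\mu)=0,\qquad \mu\ge0,\qquad \mu^Tg(x^*)=0,$$

and $x^*$ is a *KKT* point when this set is nonempty. A local minimizer is a *KKT* point under Abadie's constraint qualification [1], which asks that the tangent cone to $\Omega$ at $x^*$ be $L(x^*)$. We write $l(x)$ once the multiplier is fixed.

A multiplier satisfies the strong second-order optimality condition (*SSOC*) if $d^T\nabla^2l(x^*)d\ge0$ on the critical cone

$$C(x^*)=\{d\in L(x^*): \nabla g_j(x^*)^Td=0\text{ whenever }\mu_j>0\}.$$

At a local minimizer, *SSOC* holds for every multiplier under Janin's constant rank condition [12], as proved in [3], and under its relaxed version *rCRCQ* [16]. In [2], the authors obtain *SSOC* from Abadie-type assumptions in which some active inequalities are treated as equalities. In [6], Bomze uses a reflected Abadie condition, which allows a direction to be replaced by its opposite. Second-order qualifications for conditions in which the multiplier depends on the direction are studied in [13].

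Building on McCormick [15], Fazzio, Sánchez and Schuverdt [8] introduced the following condition.

- *REF-McCormick* holds at $x^*$ if, for each nonzero $d\in L(x^*)$, there is a twice differentiable curve $\alpha:[0,\delta]\to\mathbb R^n$ with $\alpha(0)=x^*$ and $\alpha'(0)=d$ such that, for $t\in(0,\delta]$, $c_i(\alpha(t))=0$ for $i\in I(d)$ and $c_j(\alpha(t))<0$ for $j\in I\setminus I(d)$.

Their main result [8, Theorem 2.1] states that a local minimizer satisfying *REF-McCormick* is a *KKT* point and that all its multipliers satisfy *SSOC*. They also proved that *rCRCQ* implies *REF-McCormick*. The weaker rank conditions *Strong CRSC* [5] and, recently, *Strong C-CRSC* [4] also imply *REF-McCormick* (see [4]). In these results the hypothesis is only sufficient, and the conclusion stops at order two.

Conditions of higher order have been developed through higher-order variations [11] and higher-order tangent sets [17]. The closest to ours are those of Cartis, Gould and Toint [7, Theorem 2.1], who expand the Lagrangian along feasible paths and examine its first nonzero coefficient. At order one, Gould and Tolle [10] found the weakest constraint qualification by testing the constraints against all objective functions. We know of no analogous result for Lagrangian conditions of order three or more.

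In this work we obtain such a result at every order. We define optimality conditions $OC_s$ along regular arcs, where $OC_2$ is *SSOC*, and a multiplier-free condition $MC_k$ on the constraints. Theorem 2.1 shows that $MC_k$ holds exactly when, for every $C^k$ objective minimized locally at $x^*$, every multiplier satisfies $OC_2,\dots,OC_k$. For $k\ge3$, $MC_k$ also ensures that multipliers exist. For $C^3$ data, the case $k=3$ has both a strictly weaker hypothesis and a stronger conclusion than [8, Theorem 2.1].

Section 2 contains the definitions and the main theorem. Section 3 compares $MC_k$ with *REF-McCormick* and other qualifications, for smooth, analytic and polynomial constraints. Section 4 closes with some remarks.

## 2 THE MCCORMICK CONDITION OF ORDER $k$

An *arc* is a $C^k$ curve $\gamma$, defined on an open interval containing $0$, with $\gamma(0)=x^*$. It is *regular* if $\gamma'(0)\ne0$. For $1\le s\le k$, let

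$$J_s(\gamma)=\{i\in I: c_i(\gamma(t))=O(|t|^s)\}.$$

We call $\gamma$ *$s$-admissible* if $E\subset J_s(\gamma)$ and, for each $j\in I\setminus J_s(\gamma)$, the first nonzero Taylor coefficient of $c_j\circ\gamma$ at $0$ is negative. Equivalently, $\gamma(t)$ violates the constraints by at most $O(t^s)$ as $t\downarrow0$.

An $s$-admissible arc is *$s$-critical* for $(\lambda,\mu)\in\Delta(x^*)$ if $m+j\in J_s(\gamma)$ whenever $\mu_j>0$. Both properties are inherited by all orders below $s$.

**Definition 2.1.** *Let $2\le s\le k$. A multiplier $(\lambda,\mu)\in\Delta(x^*)$ satisfies the optimality condition of order $s$ ($OC_s$) if, for every regular $s$-critical arc $\gamma$,*

$$\liminf_{t\downarrow0}\frac{l(\gamma(t))-l(x^*)}{t^s}\ge0.\tag{2.1}$$

Since $\nabla l(x^*)=0$, it suffices to test polynomial arcs of degree less than $s$, and only derivatives of the data at $x^*$ of order at most $s$ are involved. The expansion of the Lagrangian is the one used in [7]. Here, however, the constraints are imposed only through order $s-1$, as they are in *SSOC*. Indeed, $\gamma$ is $2$-critical exactly when $\gamma'(0)\in C(x^*)$, so $OC_2$ is *SSOC*.

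Taking $\gamma(t)=x^*+td+\frac12t^2w$, we see that $OC_3$ adds the inequality

$$\nabla^3l(x^*)[d,d,d]+3\,d^T\nabla^2l(x^*)w\ge0.\tag{2.2}$$

It is required for all $d\in C(x^*)$ with $d^T\nabla^2l(x^*)d=0$ and all $w$ such that $a_i^Tw+d^T\nabla^2c_i(x^*)d\le0$ for $i\in I(d)$, with equality for the equality constraints and for the inequalities with positive multiplier.

**Definition 2.2.** *The McCormick condition of order $k$ ($MC_k$) holds at $x^*$ if, for every $s\in\{2,\dots,k\}$ and every regular $s$-admissible arc $\gamma$, there are points $x_\nu\in\Omega$ and real numbers $t_\nu\to0$ with $t_\nu^s>0$ such that*

$$\|x_\nu-\gamma(t_\nu)\|^2+\sum_{i\in J_s(\gamma)}|c_i(x_\nu)|=o(t_\nu^s).\tag{2.3}$$

Thus a sequence takes the place of the feasible curve, and it has to follow $\gamma$ only to order $s/2$. When $s$ is even, $t_\nu$ may be negative. This freedom is the reflection of [6].

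**Theorem 2.1.** *Let $k\ge2$, let the constraints be of class $C^k$, and let $x^*\in\Omega$. The following statements are equivalent.*

*(a) $MC_k$ holds at $x^*$.*

*(b) For every $f$ of class $C^k$ for which $x^*$ is a local minimizer of (1.1), every $(\lambda,\mu)\in\Delta(x^*)$ satisfies $OC_2,\dots,OC_k$.*

*(c) The conclusion of (b) holds for every polynomial $f$ of degree at most $k$ for which $x^*$ is a strict local minimizer.*

*If $k\ge3$, then (a) also implies Abadie's constraint qualification, so that $\Delta(x^*)\neq\emptyset$ in (b).*

The last assertion fails for $k=2$, as the constraint $x^3\le0$ in $\mathbb R$ shows. In all proofs we translate $x^*$ to the origin.

We first attach a manifold to each face of $L(x^*)$. This is the usual implicit function construction; compare [8, Theorem 3.2] and, for the use of faces, [5]. Call $J\subset I$ a *face set* if $J=I(d)$ for some $d\in L(x^*)$, where $d=0$ is allowed. For such a set, let

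$$S_J=\{u: a_i^Tu=0,\ i\in J\},$$

and let $P_J$ be the orthogonal projection onto $S_J$. Fix $B_J\subset J$ so that $\{a_i\}_{i\in B_J}$ is a basis of the span of $\{a_i\}_{i\in J}$.

The map $x\mapsto(P_Jx,(c_i(x))_{i\in B_J})$ has an invertible derivative at $0$, so it is a local $C^k$ diffeomorphism. For $u\in S_J$ near $0$, let $\varphi_J(u)$ be the preimage of $(u,0)$. Then

$$P_J\varphi_J(u)=u,\qquad \varphi_J'(0)u=u,\qquad c_i(\varphi_J(u))=0\quad(i\in B_J).$$

Since the inverse map is Lipschitz, there is $\kappa>0$ such that

$$\|x-\varphi_J(P_Jx)\|\le\kappa\sum_{i\in J}|c_i(x)|\qquad\text{for }x\text{ near }0.\tag{2.4}$$

For $1\le s\le k$, we say that $(F_s)$ holds if

$$c_i(\varphi_J(u))=o(\|u\|^s)\qquad\text{for every face set }J\text{ and every }i\in J.\tag{$F_s$}$$

Condition $(F_1)$ always holds, because $a_i$ is orthogonal to $S_J$ for $i\in J$.

**Lemma 2.1.** *Let the constraints be of class $C^k$. If $MC_k$ or REF-McCormick holds at $x^*$, then $(F_k)$ holds.*

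**Proof.** Let $2\le s\le k$ and assume $(F_{s-1})$. Fix a face set $J$ with $S_J\ne\{0\}$ and an index $i\in J$. By Taylor's theorem,

$$c_i(\varphi_J(u))=Q(u)+o(\|u\|^s),$$

where $Q$ is a homogeneous polynomial of degree $s$ on $S_J$.

Take a nonzero $d\in L(x^*)$ with $I(d)=J$. We claim that there are points $x_\nu$ and nonzero numbers $t_\nu\to0$ with

$$x_\nu/t_\nu\to d,\qquad c_j(x_\nu)=o(|t_\nu|^s)\quad(j\in J).$$

Under *REF-McCormick*, take $x_\nu=\alpha(t_\nu)$. Under $MC_k$, apply (2.3) to $\gamma(t)=\varphi_J(td)$. By $(F_{s-1})$, this regular arc is $s$-admissible with $J_s(\gamma)=J$.

By (2.4), $c_i(\varphi_J(P_Jx_\nu))=o(|t_\nu|^s)$. Since $P_Jx_\nu/t_\nu\to d$, we get $Q(d)=0$. The directions $d$ considered form a nonempty open subset of $S_J$, so $Q=0$. This proves $(F_s)$, and the lemma follows by induction. $\square$

**Lemma 2.2.** *Assume $(F_k)$. Let $1\le s\le k$ and let $\gamma$ be an $s$-admissible arc, regular or not. Then $J=J_s(\gamma)$ is a face set, and the arc $\beta=\varphi_J\circ P_J\circ\gamma$ satisfies*

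$$\beta(t)-\gamma(t)=O(|t|^s),\qquad c_i(\beta(t))=o(|t|^k)\quad(i\in J).\tag{2.5}$$

*For $j\in I\setminus J$, the functions $c_j\circ\beta$ and $c_j\circ\gamma$ have the same leading Taylor term.*

**Proof.** Once $J$ is known to be a face set, (2.5) follows from (2.4) and $(F_k)$. The last assertion follows as well, because the leading terms in question have order less than $s$.

We prove that $J_s(\gamma)$ is a face set by induction on $s$. For $s=1$ we have $J_1(\gamma)=I=I(0)$. Let $\gamma$ be $(s+1)$-admissible, with $s+1\le k$, and suppose that $J=J_s(\gamma)=I(d)$ for some $d\in L(x^*)$. By (2.5), $\gamma(t)-\beta(t)=t^se+o(|t|^s)$ for some vector $e$, and

$$c_i(\gamma(t))=t^sa_i^Te+o(|t|^s)\qquad(i\in J).$$

Since $\gamma$ is $(s+1)$-admissible, $a_i^Te=0$ for $i\in E$ and $a_i^Te\le0$ for $i\in J\cap A$. Moreover, $J_{s+1}(\gamma)=\{i\in J:a_i^Te=0\}$. Hence, for small $\theta>0$, we have $d+\theta e\in L(x^*)$ and $I(d+\theta e)=J_{s+1}(\gamma)$. $\square$

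**Proof of Theorem 2.1.** *(a) implies (b).* Condition $(F_k)$ holds by Lemma 2.1. Let $0$ be a local minimizer, fix a multiplier, and assume $f(0)=0$. Then $l(0)=0$ and $\nabla l(0)=0$.

Suppose that one of $OC_2,\dots,OC_k$ fails, and let $s$ be the least order at which this happens. Among the regular $s$-critical arcs violating (2.1), choose $\gamma$ so that $J=J_s(\gamma)$ has as many elements as possible. The arc is critical at all lower orders, so the minimality of $s$ gives

$$l(\gamma(t))=-\varepsilon t^s+o(|t|^s),\qquad\varepsilon>0.\tag{2.6}$$

Write $\varphi=\varphi_J$, $P=P_J$ and $u=P\circ\gamma$. By Lemma 2.2, replacing $\gamma$ by $\varphi\circ u$ changes the arc by $O(|t|^s)$, and so changes $l\circ\gamma$ by $O(|t|^{s+1})$. All the properties above are preserved, and we may assume $\gamma=\varphi\circ u$.

The function $\psi=l\circ\varphi$ is of class $C^k$ on a neighbourhood of $0$ in $S_J$. Hence there is $K>0$ such that, for small $v,z\in S_J$,

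$$|\psi(v+z)-\psi(v)-\nabla\psi(v)^Tz|\le K\|z\|^2.\tag{2.7}$$

For $j\in I\setminus J$, write

$$c_j(\gamma(t))=-b_jt^{r_j}+o(|t|^{r_j}),\qquad b_j>0,\quad1\le r_j\le s-1.$$

Let $r$ be the largest $r_j$, with $r=1$ if $J=I$.

We shall use the following fact twice. Let $v$ be a $C^k$ curve in $S_J$ with $v(0)=0$ and $v'(0)\ne0$, and suppose that $c_j(\varphi(v(t)))\le0$ for all $j\in I\setminus J$ and all small $t>0$. Then

$$\liminf_{t\downarrow0}\ \psi(v(t))/t^{s-1}\ge0.\tag{2.8}$$

Indeed, by $(F_k)$ the regular arc $\varphi\circ v$ is $(s-1)$-critical. So (2.8) follows from $OC_{s-1}$ if $s\ge3$, and from $\nabla\psi(0)=0$ if $s=2$.

*Step 1: $r\le s/2$.* Suppose that $r>s/2$. Then $r\ge2$ and $2r\ge s+1$. The set

$$G=J_r(\gamma)=J\cup\{j\in I\setminus J:r_j=r\}$$

strictly contains $J$. By Lemma 2.2 at order $r$, the arc $\beta=\varphi_G\circ P_G\circ\gamma$ satisfies $\beta-\gamma=O(|t|^r)$, and it is regular and $s$-critical with $J_s(\beta)=G$. By the maximality of $J$, the arc $\beta$ satisfies (2.1).

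Let $z(t)$ be the Taylor polynomial of degree $s$ of $u(t)-P\beta(t)$. Then $z(t)=t^re+O(|t|^{r+1})$ for some $e\in S_J$. By (2.4) and (2.5),

$$\beta(t)=\varphi(u(t)-z(t))+o(|t|^s).$$

This has two consequences. First, $\gamma(t)-\beta(t)=t^re+o(|t|^r)$. Since $c_j(\beta(t))=o(|t|^k)$ for $j\in G$, we get

$$a_j^Te=-b_j<0\qquad(j\in G\setminus J).$$

Second, $\psi(u(t)-z(t))\ge o(t^s)$ as $t\downarrow0$. By (2.6), (2.7) and $2r>s$, it follows that

$$\nabla\psi(u(t))^Tz(t)\le\psi(u(t))-\psi(u(t)-z(t))+K\|z(t)\|^2\le-\varepsilon t^s+o(t^s).\tag{2.9}$$

For a small fixed $\theta>0$, put $v(t)=u(t)+\theta z(t)/t$. This is a $C^k$ curve with $v(0)=0$ and $v'(0)\ne0$, and

$$\varphi(v(t))=\gamma(t)+\theta t^{r-1}e+o(|t|^{r-1}).$$

For $j\in G\setminus J$, the leading term of $c_j(\varphi(v(t)))$ is $-\theta b_jt^{r-1}$. For $j\in I\setminus G$ we have $r_j\le r-1$, so the leading coefficient remains negative when $\theta$ is small. Thus (2.8) applies to $v$.

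On the other hand, (2.6), (2.7), (2.9) and $2r-2\ge s-1$ give

$$\psi(v(t))\le\big(-\theta\varepsilon+K\theta^2\|e\|^2+o(1)\big)\,t^{s-1}\qquad(t\downarrow0).$$

For small $\theta$ this contradicts (2.8).

*Step 2: $\nabla\psi(u(t))=O(|t|^{s/2})$.* The map $t\mapsto\nabla\psi(u(t))$ is of class $C^{k-1}$ and vanishes at $0$, and $\lceil s/2\rceil\le k-1$. If the claim fails, Taylor's theorem therefore gives

$$\nabla\psi(u(t))=t^qw+o(|t|^q),\qquad 0\ne w\in S_J,\quad1\le q<s/2.$$

Let $\rho=\max\{r,q\}$. By Step 1, $\rho+q\le s-1$. Put $v(t)=u(t)-\theta t^\rho w$ with $\theta>0$ small. Then $v'(0)\neq0$. Since $r_j\le\rho$, the leading coefficient of $c_j(\varphi(v(t)))$ remains negative for all $j\in I\setminus J$. Thus (2.8) applies to $v$.

However, (2.6), (2.7) and $\rho\ge q$ give

$$\psi(v(t))\le\big(-\theta(1-K\theta)\|w\|^2+o(1)\big)\,t^{\rho+q}\qquad(t\downarrow0),$$

which contradicts (2.8) for small $\theta$.

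*Step 3.* Take $x_\nu$ and $t_\nu$ as in (2.3). Then

$$Px_\nu-u(t_\nu)=P(x_\nu-\gamma(t_\nu))=o(|t_\nu|^{s/2}).$$

The estimates (2.6) and Step 2 hold for both signs of $t$. Using (2.4), and then (2.7) with Step 2, we obtain

$$l(x_\nu)=\psi(Px_\nu)+o(t_\nu^s)=\psi(u(t_\nu))+o(t_\nu^s)=-\varepsilon t_\nu^s+o(t_\nu^s).$$

Every constraint with a nonzero multiplier has its index in $J$, so (2.3) gives $f(x_\nu)=l(x_\nu)+o(t_\nu^s)$. Since $t_\nu^s>0$, we conclude that $f(x_\nu)<0$ for large $\nu$. But $x_\nu\in\Omega$ and $x_\nu\to0$, which contradicts local minimality.

*(b) implies (c).* This is immediate.

*(c) implies (a).* Suppose that, for some $s\in\{2,\dots,k\}$ and some regular $s$-admissible arc $\gamma$, there are no sequences as in Definition 2.2. Let $J=J_s(\gamma)$, $d=\gamma'(0)$ and $\sigma(x)=d^Tx/\|d\|^2$. The function $\sigma\circ\gamma$ has derivative $1$ at $0$. Hence $\tau=(\sigma\circ\gamma)^{-1}\circ\sigma$ is of class $C^k$ near $0$, and $\tau(\gamma(t))=t$. Define

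$$R(x)=\|x-\gamma(\tau(x))\|^2,\qquad W(x)=R(x)-\sum_{j\in J\cap A}c_j(x).$$

On $\Omega$ we have $W=R+\sum_{i\in J}|c_i|\ge0$.

There is $\delta>0$ such that $W\ge\delta\tau^s$ on $\Omega$ near $0$. Otherwise we could find feasible points $x_\nu\to0$ with $0\le W(x_\nu)<\tau(x_\nu)^s/\nu$, and Definition 2.2 would be satisfied with $t_\nu=\tau(x_\nu)$.

Let $M=1+2/\delta$ and $f_0=MW-\tau^s$. Considering the two signs of $\tau^s$ separately, we get

$$f_0\ge W+|\tau|^s\ge R+|\tau|^s\qquad\text{on }\Omega\text{ near }0.$$

Since $\|x\|\le R(x)^{1/2}+O(|\tau(x)|)$ and $s\ge2$, it follows that $f_0(x)\ge\delta'\|x\|^s$ on $\Omega$ near $0$, for some $\delta'>0$.

Let $f$ be the Taylor polynomial of degree $s$ of $f_0$ at $0$. Then $f-f_0=o(\|x\|^s)$, so $0$ is a strict local minimizer of $f$ on $\Omega$. Moreover, $\nabla f(0)=-M\sum_{j\in J\cap A}a_j$. We thus obtain a Lagrange multiplier by assigning the value $M$ to the constraints in $J\cap A$ and zero to all the others. The arc $\gamma$ is $s$-critical for this multiplier, and

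$$l(\gamma(t))=MR(\gamma(t))-t^s+o(|t|^s)=-t^s+o(|t|^s).$$

So $OC_s$ fails, contrary to (c).

*The last assertion.* Let $k\ge3$, assume (a), and take a nonzero $d\in L(x^*)$. By Lemma 2.1, the arc $\varphi_{I(d)}(td)$ is $3$-admissible. For $s=3$, Definition 2.2 gives $t_\nu>0$ and $x_\nu\in\Omega$ with $x_\nu/t_\nu\to d$. Hence $d$ is tangent to $\Omega$. The opposite inclusion always holds. $\square$

## 3 RELATIONS

We now locate the known qualifications in the chain $MC_2\Leftarrow MC_3\Leftarrow\cdots$. At order three, only straight lines need to be tested.

**Theorem 3.2.** *Let the constraints be of class $C^3$. Then $MC_3$ holds at $x^*$ if and only if, for every nonzero $d\in L(x^*)$, there are $x_\nu\in\Omega$ and $t_\nu\downarrow0$ with*

$$\|x_\nu-x^*-t_\nu d\|^2+\sum_{i\in I(d)}|c_i(x_\nu)|=o(t_\nu^3).\tag{3.1}$$

*In particular, REF-McCormick implies $MC_3$. Hence, if $f$ is also of class $C^3$ and $x^*$ is a local minimizer satisfying REF-McCormick, then every multiplier satisfies both SSOC and the third-order condition (2.2).*

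**Proof.** Assume $MC_3$. By Lemma 2.1, the arc $\gamma(t)=\varphi_{I(d)}(td)=td+O(t^2)$ is $3$-admissible with $J_3(\gamma)=I(d)$. Applying (2.3) to it gives (3.1).

Conversely, let $\gamma$ be regular and $s$-admissible with $s\in\{2,3\}$, and let $d=\gamma'(0)$. Then $d\in L(x^*)$, $J_s(\gamma)\subset I(d)$ and $\gamma(t)=td+O(t^2)$. So (3.1) implies (2.3).

Finally, a curve given by *REF-McCormick* is feasible for small $t>0$ and satisfies $\alpha(t)=td+O(t^2)$. Thus $x_\nu=\alpha(t_\nu)$ satisfies (3.1). $\square$

For $C^2$ constraints, the same argument shows that *REF-McCormick* implies $MC_2$ and Abadie's condition. So [8, Theorem 2.1] is contained in Theorem 2.1.

**Definition 3.3.** *(Ref. [16]) The condition rCRCQ holds at $x^*$ if, for each $J$ with $E\subset J\subset I$, the rank of $\{\nabla c_i(x)\}_{i\in J}$ is constant on a neighbourhood of $x^*$ in $\mathbb R^n$.*

**Definition 3.4.** *A local error bound holds at $x^*$ if there is $\kappa'>0$ such that*

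$$\operatorname{dist}(x,\Omega)\le\kappa'\big(\|h(x)\|+\|\max\{g(x),0\}\|\big)\qquad\text{for all }x\text{ near }x^*.$$

The Mangasarian-Fromovitz condition (*MFCQ*) requires that $\{a_i\}_{i\in E}$ be linearly independent and that some $d\in L(x^*)$ satisfy $I(d)=E$. It implies a local error bound [18].

**Theorem 3.3.** *Let the constraints be of class $C^k$, $k\ge2$.*

*(i) If rCRCQ holds at $x^*$, then $MC_k$ holds.*

*(ii) If a local error bound holds at $x^*$, then $MC_k$ is equivalent to $(F_k)$. In particular, REF-McCormick together with a local error bound implies $MC_k$.*

**Proof.** (i) Let $J$ be a face set and $i\in J$. By *rCRCQ*, for $x$ near $0$ the vector $\nabla c_i(x)$ is a linear combination of $\{\nabla c_j(x)\}_{j\in B_J}$. Hence the derivative of $c_i\circ\varphi_J$ vanishes near $0$, and

$$c_i\circ\varphi_J=0\ \text{ near }0,\qquad\text{for every face set }J\text{ and every }i\in J.\tag{3.2}$$

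Under (3.2), the arc $\beta$ of Lemma 2.2 is feasible for small $t>0$, and the constraints in $J$ vanish along it. By (2.5), the points $x_\nu=\beta(t_\nu)$ with $t_\nu\downarrow0$ satisfy (2.3).

(ii) By Lemma 2.1, each of $MC_k$ and *REF-McCormick* implies $(F_k)$. Assume $(F_k)$, and let $\gamma$ be $s$-admissible. The arc $\beta$ of Lemma 2.2 violates the constraints by $o(t^k)$ as $t\downarrow0$. The error bound gives points $x(t)\in\Omega$ with $x(t)-\beta(t)=o(t^k)$. Then $x(t)-\gamma(t)=O(t^s)$ and $c_i(x(t))=o(t^k)$ for $i\in J_s(\gamma)$, which yields (2.3). $\square$

The Taylor coefficients of $\varphi_J$ are obtained recursively by solving linear systems. So, under an error bound, $MC_k$ reduces to a finite computation with the derivatives of the constraints at $x^*$ up to order $k$.

For analytic constraints, *REF-McCormick* is necessary as well as sufficient once all orders are considered.

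**Theorem 3.4.** *Let the constraints be real analytic near $x^*$. The following statements are equivalent.*

*(a) REF-McCormick holds at $x^*$.*

*(b) $MC_k$ holds at $x^*$ for every $k\ge2$.*

*(c) For every analytic $f$, the point $x^*$ is a local minimizer if and only if $\Delta(x^*)\ne\emptyset$ and every multiplier satisfies (2.1) for all $s\ge2$ and all analytic $s$-critical arcs, regular or not.*

*If the constraints are polynomials of degree at most $D$, with $D\ge2$, these statements are also equivalent to $MC_{D^n}$.*

**Proof.** The maps $\varphi_J$ are analytic. By Lemma 2.1, each of (a) and (b) implies $(F_k)$ for all $k$, and hence (3.2). Conversely, (3.2) implies (a), with $\alpha(t)=\varphi_{I(d)}(td)$. It also implies (b), by the proof of Theorem 3.3(i). Statement (c) implies (b) by Theorem 2.1, since polynomial arcs suffice in $OC_s$.

Assume (3.2), and let us prove (c). Let $0$ be a local minimizer of an analytic $f$. Multipliers exist by (b) and Theorem 2.1. If $\gamma$ is $s$-critical, then the arc $\beta$ of Lemma 2.2 is feasible for small $t>0$, and $l=f$ along it. Therefore

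$$l(\gamma(t))=f(\beta(t))+O(t^{s+1})\ge l(0)+O(t^{s+1}),$$

which gives (2.1).

Suppose now that $0$ is not a local minimizer, and take any multiplier. We use the curve selection lemma [14]: a point in the closure of a semianalytic set $X$ is the initial point of an analytic curve that lies in $X$ for small $t>0$. It provides an analytic arc $\gamma$ with $\gamma(t)\in\Omega$ and $f(\gamma(t))<f(0)$ for small $t>0$. In the identity

$$l(\gamma(t))-l(0)=\big(f(\gamma(t))-f(0)\big)+\sum_{j=1}^p\mu_jg_j(\gamma(t)),$$

the first term on the right is negative and the others are nonpositive. So the left side equals $-\varepsilon t^s+o(t^s)$ for some $\varepsilon>0$ and some $s$, and each $\mu_jg_j(\gamma(t))$ is $O(t^s)$. Here $s\ge2$ because $\nabla l(0)=0$. Thus $\gamma$ is $s$-critical and violates (2.1). This proves (c).

Finally, let the constraints be polynomials of degree at most $D$, and assume $MC_{D^n}$. Suppose that (3.2) fails for some $J$ and $i\in J$. Then $S_J\ne\{0\}$ and, by Lemma 2.1, $c_i\circ\varphi_J$ vanishes at $0$ to a finite order $N>D^n$. Choose $d\in S_J$ at which its homogeneous part of degree $N$ is nonzero.

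Take $\dim S_J-1$ linear forms on $S_J$ whose common kernel is $\mathbb Rd$, and compose them with $P_J$. Together with the $c_j$, $j\in B_J$, they give $n-1$ polynomials with linearly independent gradients at $0$. Their common complex zeros near $0$ form a smooth curve, parametrized by the holomorphic extension of $t\mapsto\varphi_J(td)$. Along this curve, $c_i$ vanishes to order exactly $N$.

Adding $c_i$, we obtain $n$ polynomials with an isolated zero of multiplicity $N$ in $\mathbb C^n$. By Bézout's inequality [9, Section 12.3], the multiplicity of such a zero is at most the product of the degrees. So $N\le D^n$, a contradiction. Hence (3.2) holds. $\square$

The proof also shows that a single multiplier is enough in the "if" part of (c).

The following counterexamples show that the orders in Theorems 3.2 and 3.4 are the best possible.

**Counterexample 1.** *$MC_k$ does not imply REF-McCormick for any $k$, and the order $D^n$ in Theorem 3.4 cannot be lowered.*

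Let $n\ge2$, $D\ge2$, $x^*=0$, and consider

$$
\begin{aligned}
h_i(x)&=x_{i+1}-x_i^D,\qquad i=1,\dots,n-2;\\
g_1(x)&=x_{n-1}^D-x_n;\\
g_2(x)&=x_{n-1}^D-x_n+x_n^D.
\end{aligned}
$$

In terms of the canonical basis, $\nabla h_i(0)=e_{i+1}$ and $\nabla g_1(0)=\nabla g_2(0)=-e_n$. So *MFCQ* holds, and with it a local error bound.

The only face sets are $E$ and $I$. The gradients indexed by $E$ are independent, so there is nothing to check for $E$. For $I$, let $B_I$ index the equalities and $g_1$. Then $S_I=\mathbb Re_1$ and

$$\varphi_I(te_1)=(t,t^D,\dots,t^{D^{n-1}}),\qquad g_2(\varphi_I(te_1))=t^{D^n}.$$

By Theorem 3.3(ii), $MC_k$ holds exactly when $k<D^n$. By Theorem 3.4, *REF-McCormick* fails. In particular, $MC_3$ is strictly weaker than *REF-McCormick*, and hence than the rank conditions of [4, 5, 16].

**Counterexample 2.** *For $C^\infty$ constraints and any $k\ge3$, REF-McCormick together with $MC_k$ does not imply $MC_{k+1}$. In particular, REF-McCormick does not imply $MC_4$.*

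Let $\eta(t)=e^{-1/t}$ for $t>0$ and $\eta(t)=0$ for $t\le0$. In $\mathbb R^2$, take $x^*=0$ and the single constraint

$$g_1(x_1,x_2)=\eta(x_1^{k+1}-x_2^2).$$

Then $\Omega=\{x:x_2^2\ge x_1^{k+1}\}$. The function $g_1$ vanishes on $\Omega$, and all its derivatives vanish at $0$.

For $d_2\neq0$ take $\alpha(t)=td$, and for $d_2=0$ take $\alpha(t)=(td_1,t^2d_1^2)$. Since $k\ge3$, these curves lie in $\Omega$ for small $t>0$. So *REF-McCormick* holds.

A point $x\notin\Omega$ becomes feasible when $x_2$ is replaced by $|x_1|^{(k+1)/2}$, and this moves it by at most $2|x_1|^{(k+1)/2}$. Hence $\operatorname{dist}(\gamma(t),\Omega)^2=O(|t|^{k+1})$ for every arc $\gamma$, and $MC_k$ holds.

The origin minimizes $f(x)=x_2^2-x_1^{k+1}$ on $\Omega$, and every $\mu\ge0$ is a multiplier. The arc $\gamma(t)=(t,0)$ is $(k+1)$-critical, and

$$l(\gamma(t))=-t^{k+1}+o(|t|^{k+1}).$$

Thus no multiplier satisfies $OC_{k+1}$, and $MC_{k+1}$ fails by Theorem 2.1. Since $(F_{k+1})$ holds here, the error bound cannot be omitted from Theorem 3.3(ii).

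## 4 FINAL REMARKS

For $C^k$ data and $k\ge3$, $MC_k$ is the weakest constraint qualification under which local minimizers are *KKT* points and all their multipliers satisfy the conditions of orders $2,\dots,k$ along regular arcs.

The characterization also settles the reach of *REF-McCormick*. For smooth data it guarantees order three and, in general, no more. With a local error bound it guarantees every order that the smoothness of the data allows. For analytic constraints it is exactly the qualification needed for all orders at once.

We have not characterized the constraints for which *some* multiplier satisfies the conditions up to order $k$. Arcs with $\gamma'(0)=0$ enter the optimality conditions only in Theorem 3.4, and finding the exact qualification for them at a fixed order is a further question.
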